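# On Learning DNF Formulas with Small Overlap Under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** A DNF formula has *overlap* $\lambda$ if no two of its terms share more than $\lambda$ variables. Small overlap is one of several properties of random DNF that have been used to learn them. We ask what this property gives by itself, in the worst case, with no assumption on term lengths, on balance, or on how often a variable occurs. For every fixed $\lambda$, we learn monotone DNF of overlap $\lambda$ from uniform random examples in time $\mathrm{poly}(n,1/\varepsilon)$. For non-monotone DNF of overlap $\lambda$ we achieve time $(n/\varepsilon)^{O(\log\log(n/\varepsilon))}$. Both algorithms use only statistical queries, and in that model the second bound is tight: reaching error $1/n$ has complexity $n^{\Omega(\log\log n)}$ already for $\lambda=1$.

**Key words and phrases:** computational learning theory, uniform-distribution learning, DNF formulas, monotone DNF, linear formulas, statistical queries

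## 1 Introduction

### 1.1 Motivation and background

Verbeurgt's algorithm [21] learns any polynomial-size DNF from uniform random examples in time $n^{O(\log(n/\varepsilon))}$. Random formulas are much easier. Jackson and Servedio [13] learned random monotone DNF with up to $n^{2-\gamma}$ terms in polynomial time, and obtained a weaker result for non-monotone DNF. Sellie [17, 18] and Jackson, Lee, Servedio and Wan [12] later reached every polynomial size.

Jackson and Servedio point out that their monotone algorithm needs just four properties of a $t$-term target:

1. The function is close to balanced.
2. Each term is often the only one satisfied.
3. Two terms are rarely satisfied together.
4. Each variable lies in at most roughly a $1/\sqrt t$ fraction of the terms.

A hard instance must therefore lack one of the four. It is natural to ask *which* one. In this paper we keep only the third property, in the form

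$$\Pr[T\wedge T']\le 2^\lambda\Pr[T]\Pr[T']$$

for a constant $\lambda$. For monotone terms this says exactly that $T$ and $T'$ share at most $\lambda$ variables, and we use the latter condition for non-monotone terms too. (The analysis in [13] allows $\lambda=\log\log t$, but a constant suffices for random formulas.)

Formulas of constant overlap include constant-width DNF, read-once DNF, and almost all polynomial-size DNF with terms of logarithmic length. They can also look nothing like random formulas. Their terms may have many different lengths, a variable may occur in all of them, and a typical positive example may satisfy many of them.

We know of no earlier algorithm that learns this class to inverse-polynomial error faster than [21], even for monotone formulas of overlap 1. The analyses in [12, 17, 18] use bounds on the number of terms containing a given small set of variables. Worst-case polynomial-time results restrict the width [20], the number of occurrences of each variable [8], or the number of terms [19], or they assume some read-once structure [22].

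The closest work is by Feng, Yang, Yu and Zhang [5]. They show that $k$-CNF with small clause intersections can be learned from few uniform solutions. Their concern is sample size: they assume a local-lemma bound on variable degrees, and their running time is of order $n^k$. Here $k$ may be logarithmic and degrees are unrestricted.

### 1.2 Our results

Fix any $\lambda\ge1$. We prove the following.

- Monotone DNF of overlap $\lambda$ can be learned in time $\mathrm{poly}(n^\lambda,1/\varepsilon)$, with a monotone DNF as hypothesis (Theorem 3.10). So the other three properties can all be dropped.
- Arbitrary DNF of overlap $\lambda$ can be learned in time $(n/\varepsilon)^{O(\log\log(n/\varepsilon))}$ (Theorem 4.7). A weak form of the fourth property brings this down to polynomial time (Corollary 4.8).
- Statistical query algorithms need complexity $n^{\Omega(\log\log n)}$ to learn DNF of overlap 1 to error $1/n$ (Theorem 4.10).

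At error $1/n$, the statistical query complexity of constant-overlap DNF is thus polynomial without negations and $n^{\Theta(\log\log n)}$ with them.

Our basic statistic is a derivative of the target in $2\lambda+1$ variables. It descends from the second-order statistic of [13] and the higher-order Fourier coefficients of [12]. We cannot show that it works for every term. We show instead that, when measured on a suitable part of the cube, it works *on average over the terms not yet found*. Each round of our algorithms therefore finds a new term.

Several ingredients are borrowed. We use spread families as in [1], and we replace terms by their common factor as in [22]. Deriving sensitivity bounds from the switching lemma is a known method (see [6]), and our search for short monotone terms is in the spirit of [19]. In Section 4 we expose variables until the local lemma applies, a strategy related to Beck's [2] and to the revealing processes of [5].

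Section 2 contains preliminaries. Section 3 develops the common tools and treats monotone DNF, Section 4 treats non-monotone DNF, and Section 5 lists open questions.

## 2 Preliminaries

We regard a conjunction as a set of literals on distinct variables, and a DNF $f$ as a set of conjunctions, its *terms*. Unless stated otherwise, probabilities are over uniform $x\in\{0,1\}^n$. We write $\chi_v=2x_v-1$ and $\chi_U=\prod_{v\in U}\chi_v$, and $\log$ has base 2.

The *weight* of a term is $w(T)=2^{-|T|}$. The weight $w(\mathcal A)$ of a family of terms is the sum of their weights. The weight $w(v)$ of a variable is the weight of the terms containing it, with either sign.

Throughout, $f$ has overlap $\lambda$, and constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\lambda$. Restricting variables and shortening terms preserve the overlap bound. Any $\lambda+1$ variables lie in at most one term. Hence $f$ has at most $t_0=(2n+1)^{\lambda+1}$ terms, and for any set $H$ of variables,

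$$\text{at most }|H|^{\lambda+1}\text{ terms have more than }\lambda\text{ variables in }H.\tag{2.1}$$

### 2.1 Probabilistic tools

Besides the Chernoff and Hoeffding bounds, we need four results.

**Harris inequality** [9]: If $A$ is an increasing event and $B$ is a decreasing event, then $\Pr[A\wedge B]\le\Pr[A]\Pr[B]$.

**Level-1 inequality** (see [11]): Every nonempty event $A$ satisfies $\sum_v\mathbf E[\chi_v\mid A]^2\le2\ln(1/\Pr[A])$.

**Switching lemma** ([10]; see [16, Section 4.4]): Let the terms of $f$ have length at most $L$. Leave each variable free with probability $p$ and set the others uniformly. The restricted function has decision tree depth at least $s$ with probability at most $(5pL)^s$.

**Local lemma:** Let $\mathcal G$ be a family of nonempty terms of length at most $1/(4\tau)$, in which every variable has weight at most $\tau$. If an event $A$ depends on at most $1/(4\tau)$ variables, then

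$$\Pr[A\mid\text{no term of }\mathcal G\text{ is satisfied}]\le2\Pr[A].$$

This is [7, Theorem 2.1] with the value $2w(T)$ assigned to each term $T$.

### 2.2 The learning model

The learner receives uniform examples $(x,f(x))$ and must output $h$ with $\Pr[h\ne f]\le\varepsilon$, with probability $1-\delta$. It is enough to achieve error $O(\varepsilon)$ with probability $9/10$, since we can rescale $\varepsilon$, repeat, and test.

A *statistical query* [14] returns $\mathbf E[\psi(x,f(x))]$ to within a given tolerance, where $|\psi|\le1$. Our algorithms access $f$ only through such estimates. They can be computed from examples by the Hoeffding bound, and we assume that all of them are accurate.

Our algorithms keep a *list* of conjunctions, and $h$ always denotes their OR. A *false positive* is a point with $h=1$ and $f=0$. Suppose at most $N$ candidates are ever proposed. To *screen* a candidate $J$ with budget $\beta$, we estimate $\Pr[J=1,f=0]$ to within $\beta/2N$, and we list $J$ if the estimate is at most $\beta/2N$. Terms of $f$ always pass. All the candidates that pass contribute at most $\beta$ to the probability of a false positive.

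## 3 Learning monotone DNF with small overlap

Sections 3.1–3.3 do not assume monotonicity.

### 3.1 Parameter settings

Let $K$ be the larger of $\lceil\log(n/\varepsilon)\rceil$ and a sufficiently large constant depending on $\lambda$. Put

$$d=2\lambda+1,\qquad L=K^2,\qquad M=2(20L^2)^{d+1},\qquad Q=4M,\qquad W=Q^{\lambda+1}.$$

All of these are $K^{O(1)}$. For a conjunction $C$, write $z(C)=\Pr[f=0\mid C]$.

**Definition 3.1.** A DNF is *reduced* if its terms have length at most $L$, and $z(C)\ge2^{-L/2}$ whenever $C$ is a proper subset of a term and $|C|\le\lambda$.

To reduce $f$, delete the terms longer than $L$. Then, while some term has a subset $C$ violating the definition, replace the term by $C$. There are at most $(\lambda+1)t_0$ replacements, so the function changes on at most a $2^{-L/3}$ fraction of the cube. Monotonicity is preserved. All our tolerances will be at least $2^{-O(K\log K)}$, so after halving them we may assume that the target is reduced.

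### 3.2 Properties of DNF with small overlap

**Lemma 3.2.** *Let $q$ be a nonnegative weighting of a nonempty family $\mathcal A$ of terms, with $q(T)<q(\mathcal A)/W$ for all $T\in\mathcal A$. There is a conjunction $C$ with $|C|\le\lambda$ such that the family $\mathcal F=\{T\in\mathcal A:T\supseteq C\}$ satisfies:*

- *$q(\mathcal F)\ge q(\mathcal A)/Q^\lambda$;*
- *for each literal outside $C$, the terms of $\mathcal F$ containing it have $q$-weight at most $q(\mathcal F)/Q$.*

*Proof.* Start with $C=\emptyset$. While some literal violates the second condition, add it to $C$. After $\lambda+1$ additions a single term would remain, with $q$-weight at least $q(\mathcal A)/W$. This is impossible. □

Let $\Pi(x)$ be the set of variables $v$ such that flipping $v$ changes $f$ at some point within Hamming distance $d$ of $x$.

**Lemma 3.3.** *If $f$ is reduced, then $\Pr[|\Pi(x)|>M]\le2^{-L}$.*

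*Proof.* Leave each variable free with probability $p=1/(10L)$, and set the others according to $x$. For each $v\in\Pi(x)$ fix a witness point $y_v$. Say that $v$ *survives* if $v$ and all coordinates where $y_v$ differs from $x$ are free. This has probability at least $p^{d+1}$. So with probability at least $p^{d+1}/2$, at least a $p^{d+1}/2$ fraction of $\Pi(x)$ survives. When $|\Pi(x)|>M$, that is more than $(2L)^{d+1}$ variables.

Any decision tree for the restricted function queries each surviving $v$ on the path of $y_v$. That path is determined by the at most $d$ depths at which it disagrees with $x$. A tree of depth less than $2L$ therefore allows at most $(2L)^{d+1}$ survivors. By the switching lemma,

$$\Pr[|\Pi(x)|>M]\cdot p^{d+1}/2\le2^{-2L},$$

and the lemma follows. □

The next lemma replaces the first two properties on the list in Section 1.1.

**Lemma 3.4.** *Let $f$ be reduced.*

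*(a) If $C$ and $\mathcal F$ are given by Lemma 3.2 with $q=w$, then*

$$\sum_{T\in\mathcal F}\Pr[T\text{ is the only satisfied term}]\ge w(\mathcal F)z(C)/3.$$

*(b) The total weight of the terms of $f$ is at most $W$.*

*Proof.* The family $\mathcal F$ outweighs any one of its terms, so it has at least two members. Thus $z(C)\ge2^{-L/2}$, and in particular $C$ is not a term. For $T\in\mathcal F$, let $A_T$ be the set of points that satisfy $T$ and at which no other term can be satisfied by changing variables of $T\setminus C$.

Suppose that $x$ satisfies $C$, that $f(x)=0$, and that $\Pi(x)$ contains no variable of $T\setminus C$. Then making $T\setminus C$ true gives a point of $A_T$. Otherwise some other term could be satisfied by flipping at most $\lambda$ variables of $T\setminus C$ in $x$, and flipping them one at a time would show that one of them lies in $\Pi(x)$.

This map into $A_T$ is at most $2^{|T|-|C|}$-to-one. If $|\Pi(x)|\le M$, then the terms $T$ for which $T\setminus C$ meets $\Pi(x)$ carry at most a $2M/Q=1/2$ fraction of $w(\mathcal F)$. Hence

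$$\sum_{T\in\mathcal F}\Pr[A_T]\ge\frac{w(\mathcal F)}2\left(z(C)-2^{\lambda-L}\right)\ge\frac{w(\mathcal F)z(C)}3,$$

which proves (a).

The sets $A_T$ are disjoint. Flipping a variable $v$ of $T\setminus C$ in a point of $A_T$ gives a negative point $y$ that satisfies $C$ and has $v\in\Pi(y)$. So the same sum is at most $Mz(C)+n2^{-L}\le\frac43Mz(C)$, and therefore $w(\mathcal F)\le Q$. If the total weight exceeded $W$, Lemma 3.2 applied to all terms would give $w(\mathcal F)>Q$. This proves (b). □

### 3.3 Identifying a term from co-occurring variables

Let $U$ be a set of $d$ variables. The *fiber* of $x$ consists of the $2^d$ points that agree with $x$ outside $U$. A term is *active* at $x$ if some point of the fiber satisfies it. Define

$$\Delta_Uf(x)=\sum_{y\text{ in the fiber of }x}\chi_U(y)f(y).$$

A *filter* for $U$ is a union $\Phi$ of fibers.

A *pair* $(T,U)$ consists of a term $T$ and a set $U$ of $d$ of its variables. Since $U$ determines $T$, there are at most $n^d$ pairs. Let $\sigma$ be the value of $\chi_U$ on the points satisfying $T$. Given a filter $\Phi$, we call $x\in\Phi$

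- a *signal point* if $T$ is active at $x$ and $\Delta_Uf(x)=\sigma$;
- a *noise point* if it is not a signal point and $\Delta_Uf(x)\ne0$.

The *signal* and the *noise* of the pair are the probabilities of these two sets. If $T$ is the only active term at $x\in\Phi$, then $x$ is a signal point.

The procedure $\mathrm{Extract}(U,\Phi,\theta)$ estimates, to within $\theta/100$, the quantities

$$a=\mathbf E[1_\Phi\,\Delta_Uf]=2^d\,\mathbf E[1_\Phi f\chi_U],\qquad a_v=\mathbf E[1_\Phi\,\Delta_Uf\,\chi_v]=2^d\,\mathbf E[1_\Phi f\chi_U\chi_v]\quad(v\notin U).$$

It lets $Y$ be the set of $v$ whose estimate is, in absolute value, at least half that of $a$. If $|Y|\le18\ln(1/\theta)$, it outputs every conjunction over $U\cup Y$. There are at most $3^d\,\mathrm{poly}(1/\theta)$ outputs.

**Lemma 3.5.** *Suppose a set of pairs, each with a filter, has total signal $S\ge2n^d\theta$ and total noise at most $S/(20\cdot2^d)$. Then for one of these pairs $(T,U)$, Extract outputs $T$.*

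*Proof.* By averaging, some pair has signal $s$ and noise $e$ with $s-10\cdot2^de\ge\theta$. Its noise points contribute at most $s/10$ in absolute value to $a$ and to each $a_v$. So the estimates of $|a|$, and of $|a_v|$ for each variable $v$ of $T$ outside $U$, lie in $[0.89s,1.11s]$. Thus $U\cup Y$ contains all variables of $T$.

Each $v\in Y$ has $|\mathbf E[\chi_v\mid\text{signal}]|\ge0.445-0.01-0.1>1/3$. The level-1 inequality gives $|Y|\le18\ln(1/\theta)$. □

It remains to control the noise. A *chain* for $(T,U)$ is a sequence of distinct terms $T_1,\dots,T_r$ other than $T$, with $r\le\lambda+2$, such that $T_1,\dots,T_{r-1}$ together contain at least $\lambda+1$ variables of $U$, and $T_r$ contains a variable of $U$.

**Lemma 3.6.** *At every noise point there is a chain whose terms are all active. A given chain is active with probability $O(w(T_1)\cdots w(T_r))$.*

*Proof.* Let $f'$ be $f$ without $T$. On a fiber, $f-f'$ is either zero or the indicator of the one point satisfying $T$. Hence $\Delta_Uf'\ne0$ at a noise point. On that fiber $f'$ depends on every variable of $U$, so each variable of $U$ lies in an active term other than $T$.

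Choose such terms, each covering a new variable of $U$, until at least $\lambda+1$ variables are covered. Each term covers at most $\lambda$, so at most $2\lambda<d$ are now covered. Choose $T_r$ through an uncovered variable.

For the second statement, the terms of a chain have at least $\sum_i|T_i|-\lambda r-\lambda\binom r2$ distinct variables outside $U$. □

**Lemma 3.7.** *Let $q$ be a nonnegative weighting of a family $\mathcal A$ of terms of a reduced DNF. Consider any set of pairs $(T,U)$ in which, for each $v\in U$, the terms of $\mathcal A$ containing $v$ have $q$-weight at most $\tau$. Fix $T_1\in\mathcal A$. Then*

$$\sum q(T_2)\cdots q(T_r)=O\big((1+q(\mathcal A))^\lambda L^d\tau\big),$$

*where the sum is over all these pairs and all their chains in $\mathcal A$ that begin with $T_1$.*

*Proof.* The choices of $T_2,\dots,T_{r-1}$ contribute $q(\mathcal A)^{r-2}$, and $r-2\le\lambda$. There are $O(L^{\lambda+1})$ ways to choose $\lambda+1$ variables of $U$ from $T_1,\dots,T_{r-1}$. These variables determine $T$, leaving at most $L^\lambda$ choices for the rest of $U$. Finally, $T_r$ contributes at most $d\tau$. □

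The bound does not depend on the number of pairs, because the beginning of a chain determines the few terms it can disturb.

### 3.4 Forming a hypothesis

Now let $f$ be monotone and reduced. All conjunctions in this subsection are monotone.

**Finding short terms.** Put $k=\lfloor\sqrt K\rfloor$ and $\theta_0=2^{-7K}$.

**Lemma 3.8.** *In time $\mathrm{poly}(2^K)$ we can build a list with false-positive probability at most $\varepsilon$ such that every conjunction $B$ with $|B|\le k$ and $z(B)\le\theta_0/2$ contains a listed conjunction.*

*Proof.* We search outward from the empty conjunction. On visiting $A$, estimate $z(A)$ to within $\theta_0$, and list $A$ if the estimate is at most $2\theta_0$. Otherwise $z(A)>\theta_0$. In that case, if $|A|<k$, estimate the bias $|\mathbf E[\chi_v\mid A,\ f=0]|$ of each $v\notin A$ to within $4^{-k}/4$. Visit $A\cup\{v\}$ whenever the estimate is at least $\frac344^{-k}$.

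By the level-1 inequality inside the subcube $A$, there are at most $40K\cdot16^k$ such $v$. So at most $2^{5K}$ conjunctions are visited, and the false-positive probability is at most $3\theta_02^{5K}\le\varepsilon$.

Suppose $A\subseteq B$ is visited but not listed. Then $A\ne B$. Consider the probability that $f=0$ given $A$ and an assignment to $B\setminus A$. This is a decreasing function of the assignment. Its mean is $z(A)$, and its value at the all-ones assignment is at most $z(A)/2$.

It therefore drops by at least $z(A)/2k$ along some edge, say in direction $v$. Its average drop in that direction is at least $2^{-k}z(A)/k$. The bias of $v$ is this average divided by $2z(A)$, which is at least $4^{-k}$. Hence $A\cup\{v\}\subseteq B$ is visited, and the claim follows by induction. □

**Finding the other terms.** Start with this list and put $\theta=2^{-8K}/n^d$. Each round first estimates $\rho=\Pr[f=1,h=0]$ to within $\varepsilon$, and halts if the estimate is at most $2\varepsilon$. Otherwise it runs $\mathrm{Extract}(U,\Phi,\theta)$ for every $U$, with the following filters:

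- the union of the fibers on which $h$ is identically 0;
- for each conjunction $C$ of at most $\lambda$ variables outside $U$, the set of points satisfying $C$.

The monotone outputs are screened, with budget $\varepsilon$ over $t_0$ rounds.

Let $\mathcal R$ be the family of terms that contain no listed conjunction. Every term outside $\mathcal R$ implies $h$. By Lemma 3.8, every term of $\mathcal R$ is longer than $k$.

**Lemma 3.9.** *A round that does not halt lists a term of $\mathcal R$.*

*Proof.* We verify the hypothesis of Lemma 3.5. We have $\rho\ge\varepsilon$. Put $\tau_1=L^{-d-1}$.

**Case 1: $w(\mathcal R)\le\tau_1$.** Choose one pair for each $T\in\mathcal R$, and use the first filter. Let $p(T)=\Pr[T=1,h=0]$, so that $\sum_{T\in\mathcal R}p(T)\ge\varepsilon$.

Condition on $T=1$. Then $h=0$ is a decreasing event. The event that another term of $\mathcal R$ is satisfied is increasing, and has probability at most $2^\lambda\tau_1\le1/2$. By the Harris inequality, with probability at least $p(T)/2$ a uniform point has $h=0$ and satisfies $T$ alone. Such a point is the top of its fiber, so it is a signal point. Thus $S\ge\frac12\sum p(T)\ge2n^d\theta$.

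Inside the filter, only terms of $\mathcal R$ can be active. If a chain is active there, the top of the fiber satisfies all its terms and has $h=0$. By the Harris inequality conditioned on $T_1=1$, this has probability $O(p(T_1)w(T_2)\cdots w(T_r))$. Lemmas 3.6 and 3.7 bound the total noise by $O(L^d\tau_1)\sum p(T_1)=O(S/L)$.

**Case 2: $w(\mathcal R)>\tau_1$.** Put

$$\tau=\frac{\tau_1}{Q^\lambda W^{\lambda+1}L^{d+1}},\qquad H=\{v:w(v)>\tau\}.$$

By Lemma 3.4(b), $|H|\le LW/\tau=K^{O(1)}$. By (2.1), the terms of $\mathcal R$ with more than $\lambda$ variables in $H$ have weight at most $K^{O(1)}2^{-k}\le\tau_1/2$.

Apply Lemma 3.2 to the other terms of $\mathcal R$, each of which has weight below $2^{-k}$. We obtain $C$ and $\mathcal F$ with $w(\mathcal F)\ge\tau_1/(2Q^\lambda)$. Since $C$ contains no listed conjunction, $z(C)>\theta_0/2$.

For each $T\in\mathcal F$ choose a pair whose set $U$ avoids $H$ and $C$, and use the filter given by $C$. A point satisfying $T$ alone is a signal point. So Lemma 3.4(a) gives

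$$S\ge\frac{z(C)\tau_1}{6Q^\lambda}\ge2n^d\theta.$$

At a noise point, $f$ vanishes at the bottom of the fiber. Conditioned on $C$, this is a decreasing event of probability at most $2^dz(C)$. Under the same conditioning, activity of a chain is an increasing event of probability $O(\prod_iw(T_i))$. Apply the Harris inequality, and then Lemma 3.7 to the family of all terms. The total noise is

$$O\big(z(C)W^{\lambda+1}L^d\tau\big)=O(S/L).\qquad\square$$

The algorithm therefore halts after at most $t_0$ full rounds, with error at most $5\varepsilon$. We have proved our main result for monotone DNF.

**Theorem 3.10.** *Fix $\lambda\ge1$. Monotone DNF of overlap $\lambda$ can be learned from uniform random examples, with a monotone DNF hypothesis, in time $O\big((n^\lambda/\varepsilon)^c\log(2/\delta)\big)$, where $c$ is an absolute constant.*

## 4 Non-monotone DNF

The Harris inequality told us that conditioning on $f=0$ cannot make a chain more likely to be active. With negations this is false. We will use the local lemma instead, inside the leaves of a decision tree. Throughout, we assume as in Section 3.1 that all terms have length at most $L$, and we write $Z=\Pr[f=0]$.

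### 4.1 Flat formulas and parameter settings

**Definition 4.1.** A DNF is *flat* if $Z\ge\varepsilon$ and $z(C)\ge Z/4$ for every conjunction $C$ with $|C|\le\lambda$.

**Lemma 4.2.** *Learning $f$ to error $O(\varepsilon)$ reduces, in polynomial time, to learning flat restrictions of $f$, each of which fixes $O(\log(1/\varepsilon))$ variables.*

*Proof.* We grow a decision tree. At each node, estimate $Z$ and all $z(C)$ with $|C|\le\lambda$ for the restricted formula, to within $\varepsilon/100$. If the estimate of $Z$ is at most $2\varepsilon$, label the node 1. Otherwise, if some $z(C)$ is estimated below a third of the estimate of $Z$, query the variables of $C$. If neither happens, the node is flat.

In a querying step, the ratio $y$ of the new value of $Z$ to the old one has mean 1, and it is below $1/2$ with probability at least $2^{-\lambda}$. Hence

$$\mathbf E\sqrt y=1-\tfrac12\mathbf E(1-\sqrt y)^2\le1-2^{-\lambda}/25.$$

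After $O(\log(1/\varepsilon))$ steps, the nodes still open satisfy $\mathbf E[Z\,1_{\rm open}]\le\mathbf E[\sqrt Z\,1_{\rm open}]\le\varepsilon$. Label them 1 as well. □

From now on $f$ is flat, and hence reduced. Put

$$\tau_0=\frac1{W^{2\lambda+1}L^{d+1}},\qquad\tau=W\tau_0,\qquad\eta=\frac{\tau_0}{LM^d(LW/\tau_0)^{\lambda+1}},$$

$$b=\lceil\log(8/\eta)\rceil,\qquad\kappa=2^{-\lambda-5},\qquad\theta=2^{-(3\lambda+6)K}.$$

Thus $b=O(\log K)$. We call a quantity *negligible* if it is $O(2^{-3K})$. This includes $K^{O(1)}t_0n^d\theta$.

Let $H=\{v:w(v)>\tau_0\}$, so that $|H|\le LW/\tau_0$. The algorithm does not know $H$.

### 4.2 Weights at the leaves of a decision tree

For a leaf $\ell$ of a decision tree, write $w_\ell(T)=\Pr[T\mid\ell]$ and $Z_\ell=\Pr[f=0\mid\ell]$. A conjunction is *live* if the answers on the path have not falsified it.

**Lemma 4.3.** *Fix a decision tree and a family $\mathcal A$ of terms with $w(\mathcal A)\le a$. With probability at least $1-2^{-L}$, the leaf $\ell$ reached by a uniform point has the following property: if $w_\ell(T)\le a$ for all $T\in\mathcal A$, then $w_\ell(\mathcal A)\le Wa$.*

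*Proof.* For $|C|\le\lambda$, consider the sequences of $2L$ terms of $\mathcal A$ that all contain $C$ and whose remainders $T\setminus C$ are on disjoint sets of variables. Let $N_C(x)$ count the sequences whose terms are all satisfied by $x$. Then $\mathbf EN_C\le(2^\lambda a)^{2L}$.

If $\ell$ lacks the property, Lemma 3.2 with $q=w_\ell$ gives $C$ and $\mathcal F$ with $w_\ell(\mathcal F)>Qa$. Build a sequence from $\mathcal F$ one term at a time. At each step, the earlier remainders exclude at most a $4L^2/Q\le1/2$ fraction of $w_\ell(\mathcal F)$. Given $\ell$, a sequence is satisfied with probability at least the product of the $w_\ell$-weights of its terms. Therefore $\mathbf E[N_C\mid\ell]\ge(Qa/2)^{2L}$.

By Markov's inequality this happens with probability at most $2^{-2L}$ for each $C$. A union bound over $C$ finishes the proof. □

### 4.3 Reconstructing an accurate DNF hypothesis

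All candidates are screened with total budget $\theta$. As before, a round halts if the estimate of $\rho=\Pr[f=1,h=0]$ is at most $2\varepsilon$. Otherwise $\rho\ge\varepsilon$. Let $\mu$ be the uniform distribution on $\{f=0\}$ and $\nu$ the uniform distribution on $\{f=1,h=0\}$. The round has four steps.

**Step 1: Collect frequent conjunctions.** For each of $\mu$ and $\nu$, estimate the probability of every conjunction of $b$ literals to within $\eta/2$. Choose a maximal variable-disjoint family among those estimated at $\eta$ or more. Let $V$ be the set of variables in the two families.

**Step 2: Define a decision tree $\mathcal D$.** It first queries $V$. It then repeats the following at most $4^bL$ times. If the answers already satisfy a listed conjunction, stop. Otherwise take the first live listed conjunction with at most $2b$ unqueried variables and query them; if there is none, stop. We only ever evaluate $\mathcal D$ on given points.

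**Step 3: Search near the tree.** Let $\Gamma(x)$ consist of the variables that $\mathcal D$ queries on $x$, together with the variables of the first listed conjunction that $x$ satisfies, if any. Draw $L/\theta$ uniform points $x$. For each, propose all conjunctions of length at most $\log(1/\theta)$ with at most $2b$ variables outside $\Gamma(x)$.

**Step 4: Take derivatives.** For each $U$, propose the outputs of $\mathrm{Extract}(U,\Phi_U,\theta)$. Here $\Phi_U$ is the union of the fibers on which $\mathcal D$ queries no variable of $U$ and $h$ is identically 0.

The proposals are screened at the end of the round.

We first bound the depth of $\mathcal D$. Suppose one of the families in Step 1 has $m$ members. Under its distribution, the fraction of them satisfied has mean at least $\eta/2$, so it is at least $\eta/4$ with probability at least $\eta/4$. Under the uniform distribution this event has probability at most $e^{-m\eta^2/32}$, by the Hoeffding bound. Both $\mu$ and $\nu$ have density at most $1/\varepsilon$, so $m=K^{O(1)}$.

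Hence there is a number $D=K^{O(1)}$, known in advance, that bounds $\mathrm{depth}(\mathcal D)+|H|$ in every round. Choose $b'=O(\log K)$ such that

$$(LD/\kappa)^{\lambda+1}2^{-b'}\le\tau_0/2.\tag{4.1}$$

Before the first round, the algorithm screens all conjunctions of length at most $b'$.

Fix a round that does not halt, and let $\mathcal R$ be the family of unlisted terms of $f$. Say that $T$ is *exposed* at $x$ if $x$ satisfies $T$ and at most $2b$ variables of $T$ lie outside $\Gamma(x)$. If some $T\in\mathcal R$ is exposed with probability at least $\theta$, then $|T|\le\log(1/\theta)$, and Step 3 proposes $T$ with probability at least $1-e^{-L}$. So we assume that

$$\text{each }T\in\mathcal R\text{ is exposed with probability less than }\theta,\tag{4.2}$$

and we show that Step 4 proposes a term of $\mathcal R$.

**Classifying the leaves.** For the analysis, extend $\mathcal D$ to a tree $\mathcal D^+$ by querying all of $H$. Call a leaf of $\mathcal D^+$ *exceptional* if one of the following holds:

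- The loop in Step 2 used all its iterations without satisfying a listed conjunction.
- At the end of $\mathcal D$, some $T\in\mathcal R$ was live with at most $2b$ unqueried variables.
- The property in Lemma 4.3 fails for the family of all terms (with $a=W$), for the terms containing some $v\notin H$ (with $a=\tau_0$), or, when $w(\mathcal R)\le\tau_0$, for $\mathcal R$ (with $a=\tau_0$).

Each iteration satisfies its conjunction with probability at least $4^{-b}$, so the first event has probability at most $e^{-L}$. The second has probability at most $t_04^b\theta$, by (4.2). The third has probability at most $(n+2)2^{-L}$. The total is negligible even after multiplication by $n^d$.

Let $\mathcal B$ be the event that some term has at least $b$ literals on $H\setminus V$ and all its literals there are true. By (2.1), at most $|H|^{\lambda+1}$ terms can cause this. By maximality in Step 1, each does so with probability at most $2\eta$ under $\mu$ and under $\nu$. Therefore

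$$\mu(\mathcal B),\ \nu(\mathcal B)\le\frac{2\tau_0}{LM^d}.\tag{4.3}$$

A non-exceptional leaf is *covered* if the answers in $\mathcal D$ satisfy a listed conjunction. Otherwise it is *bad* if it lies in $\mathcal B$, and *good* if it does not.

In a good leaf, every live term had more than $2b$ unqueried variables at the end of $\mathcal D$, and it lost fewer than $b$ of them afterwards. So $w_\ell(T)\le2^{-b}\le\tau_0$ for all $T$. The property in Lemma 4.3 now shows that, in a good leaf,

$$\text{the total weight is at most }W^2,\text{ and each unqueried variable has weight at most }\tau.\tag{4.4}$$

In particular, the local lemma applies there. Define

$$X=\sum_{\ell\text{ good}}\Pr[\ell]\,Z_\ell\,w_\ell(\mathcal R).$$

**Lemma 4.4.** *$X=\Omega(\tau_0\min\{Z,\rho\})$.*

*Proof.* **Case 1: $w(\mathcal R)\le\tau_0$.** In a good leaf, $w_\ell(\mathcal R)\le\tau\le1/4$. Let $Z'_\ell$ be the probability, given $\ell$, that no listed term of $f$ is satisfied. The local lemma gives $Z'_\ell-Z_\ell\le2w_\ell(\mathcal R)Z'_\ell$. Hence $Z'_\ell\le2Z_\ell$, and

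$$\Pr[f=1,h=0\mid\ell]\le Z'_\ell-Z_\ell\le4w_\ell(\mathcal R)Z_\ell.$$

Covered leaves contribute nothing to $\rho$. By (4.3), bad and exceptional leaves contribute at most $\rho/2$. So $X\ge\rho/8$.

**Case 2: $w(\mathcal R)>\tau_0$.** Let $H'$ be the set of variables whose weight within $\mathcal R$ exceeds $\kappa w(\mathcal R)/D$. Then $|H'|\le LD/\kappa$. Terms of $\mathcal R$ are longer than $b'$. By (2.1) and (4.1), those with at most $\lambda$ variables in $H'$ carry at least half of $w(\mathcal R)$.

Among these terms, let $Y(x)$ be the weight of those whose literals on $H'$ are all true at $x$. Then $0\le Y\le w(\mathcal R)$. By flatness, any conjunction of at most $\lambda$ literals has $\mu$-probability at least $2^{-\lambda-2}$. So $\mathbf E_\mu Y\ge4\kappa w(\mathcal R)$.

At the leaf $\ell$ of $x$, the terms of $\mathcal R$ with a queried variable outside $H'$ have weight at most $\kappa w(\mathcal R)$. Every other term counted in $Y(x)$ is live, so $w_\ell(\mathcal R)\ge Y(x)-\kappa w(\mathcal R)$.

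Negative points in covered leaves are false positives. Together with (4.3), this shows that the leaves which are not good have $\mu$-probability at most $\kappa$. Hence

$$X=Z\,\mathbf E_\mu[1_{\rm good}\,w_\ell(\mathcal R)]\ge2\kappa Zw(\mathcal R).\qquad\square$$

In particular $X\ge2^{-2K}$. Now consider all pairs $(T,U)$ with $T\in\mathcal R$ and $U\cap H=\emptyset$, with filters $\Phi_U$. Each fiber in such a filter lies inside one leaf of $\mathcal D^+$.

**Lemma 4.5.** *The total signal is at least $X/4$.*

*Proof.* Fix a good leaf $\ell$ and a live $T\in\mathcal R$, and let $G$ be the set of its unqueried variables. Say that $x\in\ell$ *isolates* $T$ if no other term is satisfied by any point that agrees with $x$ outside $G$.

A negative point fails to isolate $T$ only if some other term $T'$ meeting $G$ has all its literals outside $G$ true. Given $\ell$, this has probability at most $2^\lambda w_\ell(T')$ for each $T'$. By (4.4) and the local lemma, at most a $2^{\lambda+1}L\tau\le1/2$ fraction of the negative points of $\ell$ fail. Isolation does not depend on the variables in $G$, so

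$$\Pr[x\text{ satisfies and isolates }T\mid\ell]\ge w_\ell(T)Z_\ell/2.$$

Take such an $x$ and any $d$-element set $U\subseteq G$. Then $T$ is the only active term, so $x$ is a signal point unless $h=1$ somewhere on its fiber. There are three ways for that to happen:

- $h=1$ at a point of the fiber other than $x$. That point is a false positive.
- The first listed conjunction satisfied by $x$ omits a variable of $G$. Flipping that variable gives a false positive.
- That conjunction contains every variable of $G$. Then $T$ is exposed at $x$, since $\mathcal D^+$ queries fewer than $b$ of its variables after the end of $\mathcal D$.

For each $T$, summed over all leaves, these events have probability at most $(L+1)^d\theta+\theta$. The total signal is therefore at least $X/2$ minus a negligible quantity. □

**Lemma 4.6.** *The total noise is $O(X/L)$.*

*Proof.* Covered leaves contain no noise points, and exceptional leaves contribute a negligible amount.

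The fiber of a noise point contains a negative point. In a good leaf $\ell$, the local lemma therefore bounds the contribution of a given chain by

$$2^d\Pr[f=0\text{ and the chain is active}\mid\ell]\le2^{d+1}Z_\ell\Pr[\text{the chain is active}\mid\ell].$$

This is $O(Z_\ell\prod_iw_\ell(T_i))$, by the count in Lemma 3.6 applied to the unqueried variables. Inside the filter, only terms of $\mathcal R$ can be active. By Lemma 3.7 and (4.4), the total noise given $\ell$ is

$$O\big(Z_\ell\,w_\ell(\mathcal R)\,W^{2\lambda}L^d\tau\big)=O\big(Z_\ell\,w_\ell(\mathcal R)/L\big).$$

So the good leaves contribute $O(X/L)$.

Now consider a noise point in a bad leaf. Its fiber lies in $\mathcal B$. It contains a point with $f=0$ and a point with $f=1$ and $h=0$. Since $\Delta_Uf\ne0$, every point $y$ of the fiber has $U\subseteq\Pi(y)$. We can charge the fiber to a point of either kind, and a point $y$ is charged for at most $|\Pi(y)|^d$ sets $U$. By Lemma 3.3, the bad leaves contribute at most

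$$2^dM^d\min\{Z\mu(\mathcal B),\ \rho\,\nu(\mathcal B)\}+2^dn^d2^{-L}.$$

This is $O(X/L)$, by (4.3) and Lemma 4.4. □

By Lemma 3.5, Step 4 proposes a term of $\mathcal R$. So each round that does not halt lists a new term of $f$, except with probability $e^{-L}$, and $t_0$ rounds suffice.

Every listed conjunction has length $O(K)$, so $|\Gamma(x)|=K^{O(1)}$. The number of candidates, the running time and the inverse tolerances are therefore all $2^{O(K\log K)}$. Together with Lemma 4.2, this gives our main result for non-monotone DNF.

**Theorem 4.7.** *Fix $\lambda\ge1$. DNF of overlap $\lambda$ can be learned from uniform random examples, with a DNF hypothesis, in time $(n/\varepsilon)^{O(\log\log(n/\varepsilon))}\log(2/\delta)$.*

The superpolynomial cost is due entirely to variables of large weight.

**Corollary 4.8.** *DNF of overlap $\lambda$ in which every variable has weight at most $\tau_0=1/\mathrm{polylog}(n/\varepsilon)$ can be learned in time $\mathrm{poly}(n,1/\varepsilon)\log(2/\delta)$.*

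*Proof.* We may assume that $Z\ge\varepsilon$. Let $|C|\le\lambda$. By the local lemma, at most a $2^{\lambda+1}\lambda\tau_0\le1/2$ fraction of the negative points can be made positive by changing the variables of $C$. So $f$ is flat.

Omit the initial screening and Step 1, and let $\mathcal D$ make no queries. In Step 3 and in the definition of exposure, allow no variables outside $\Gamma(x)$. There are now only $2^{O(K)}$ candidates.

We have $H=\emptyset$. The single leaf satisfies (4.4), and its terms have length at least $\log(1/\tau_0)>d$. Treat it as good. Then $X=Zw(\mathcal R)\ge Z\rho\ge2^{-2K}$, and the proofs of Lemmas 4.5 and 4.6 apply. □

Consider a random DNF with $n^\gamma\le t\le n^a$ terms of length $k=\log t+O(1)$. If $\lambda+1>2a$, it has overlap $\lambda$ except with probability $t^2(k^2/n)^{\lambda+1}=o(1)$. With high probability all its variables have weight $n^{-\Omega(1)}$. Theorem 3.10 and Corollary 4.8 thus include the polynomial-time learnability of these formulas to any inverse-polynomial error.

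### 4.4 A matching lower bound

The standard lower bound for DNF uses parities [4], whose terms all have the same variables. We obtain the same effect with overlap 1. The idea is to take a code with many parity checks and to enforce only one forbidden pattern from each check that we use.

Let $\mathrm{RM}(r,m)$ be the code of polynomials of degree at most $r$ on $\mathbb F_2^m$. Its codewords have even parity on every affine subspace of dimension $r+1$, and its dual has minimum weight $2^{r+1}$ [15]. We also use [3, Theorem 1]: there is an absolute constant $c_1>0$ such that a word at relative distance $\alpha$ from the code has odd parity on a uniformly random such subspace with probability at least $\min\{2^r\alpha,c_1\}$.

**Lemma 4.9.** *Let $N=2^m$ be sufficiently large, and let $k=2^{r+1}$ lie in $(m/20,m/10]$. There is a DNF of overlap 1 on $N$ variables whose set of negative points is exactly $\mathrm{RM}(r,m)$.*

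*Proof.* Identify the variables with the points of $\mathbb F_2^m$. To draw a term, choose a uniform affine subspace of dimension $r+1$ and a uniform odd-parity assignment to its $k$ points. No codeword satisfies such a term. Draw $t=\lceil N^{1.2}\rceil$ terms in sequence, and keep a term if it shares at most one variable with each term drawn before it.

Call the history *sparse* if every point lies in at most $N^{0.3}$ of the terms drawn so far. By the Chernoff bound, the whole history is sparse with probability $1-o(1)$.

The affine group is 3-transitive on $\mathbb F_2^m$. So, given a sparse history, the probability that the next term contains a specified point and is discarded is at most

$$N^{0.3}k\,(k/N)^2+tk^2(k/N)^3=N^{-1.7+o(1)}.$$

Fix a word $x$ at Hamming distance $j\ge1$ from the code. It satisfies a random term with probability $\Omega(2^{-k}j/N)=\Omega(jN^{-1.1})$. Any such term contains one of the $j$ points where $x$ differs from a fixed nearest codeword. Given a sparse history, the next term is therefore both kept and satisfied by $x$ with probability at least $jN^{-1.11}$.

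The probability that the history stays sparse and $x$ satisfies no kept term is thus at most $\exp(-jN^{0.09})$. The code has dimension at most $(m+1)^r=N^{o(1)}$, so there are $\exp(jN^{o(1)})$ words at distance $j$. A union bound completes the proof. □

**Theorem 4.10.** *Suppose an algorithm makes $q$ statistical queries of tolerance $\gamma\le1/n$ and learns every $n$-variable DNF of overlap 1 to error $1/n$, with probability at least $1/2$. Then $(q+1)/\gamma^2\ge n^{\Omega(\log\log n)}$.*

*Proof.* We use the Fourier method of [4]. Let $N$ be the largest power of two not exceeding $\log n-2$. Take the formula of Lemma 4.9, with code $\mathcal C$ and $k=\Omega(\log\log n)$. Place it on $N$ of the $n$ variables by a random injection $\pi$. It is false with probability $Z=1/|\mathcal C^\perp|$, and $4/n\le Z\le1/2$.

Let $g_\pi$ be the indicator of its negative points. Identify dual codewords with their supports, which have even size. For any function $\phi$ on the cube with $|\phi|\le2$,

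$$\mathbf E[g_\pi\phi]-Z\,\mathbf E[\phi]=Z\sum_{\emptyset\ne U\in\mathcal C^\perp}\mathbf E[\phi\,\chi_{\pi(U)}].$$

Each $\pi(U)$ is a uniformly random set of a fixed size between $k$ and $N$. By the Cauchy–Schwarz inequality and Parseval's identity, the right side has mean square at most $4/\binom nk$ over $\pi$. It exceeds $\gamma$ in absolute value with probability at most $4/\big(\gamma^2\binom nk\big)$.

Fix the algorithm's coins. Answer each query $\psi$ as if the label were independent of $x$ and equal to 0 with probability $Z$. This determines the queries and the hypothesis $h$. Apply the bound above to each function $\psi(x,0)-\psi(x,1)$ and to $1-h$. Except with probability $4(q+1)/\big(\gamma^2\binom nk\big)$, all the answers are valid and, writing $a=\Pr[h=0]$, the error of $h$ is

$$a+Z-2\,\mathbf E[g_\pi(1-h)]\ge a(1-2Z)+Z-2\gamma\ge2/n.$$

Success with probability $1/2$ therefore requires $(q+1)/\gamma^2\ge\binom nk/8$. □

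## 5 Future work

Theorem 4.10 concerns statistical queries only, and Gaussian elimination learns the particular formulas in its proof. Can unrestricted algorithms learn all DNF of constant overlap in polynomial time?

The lower bound also relies on a small error rate. It leaves open whether the exponent in Theorem 4.7 can be reduced to $O(1+\log\log(1/\varepsilon))$, which would give polynomial time for constant $\varepsilon$.

Finally, we have treated only constant $\lambda$. It would be interesting to know how fast the overlap of a monotone DNF can grow before polynomial-time learning becomes impossible.
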